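# A Short Proof of a Corrected KKT Theorem for Tensor Dictionary Learning in Image Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**
The data-driven tensor dictionary learning (DTDL) model of Yu and Bai is solved by a proximal linearized alternating direction method of multipliers (ADMM) with a geometrically increasing penalty. Their main theorem asserts that, if the primal iterates are bounded, every accumulation point is a Karush–Kuhn–Tucker (KKT) point. However, this theorem is false as stated, so it cannot be proved at full strength: we exhibit a convergent run whose limit is not a KKT point. In its place we give a short proof of a sharp correction. For the same algorithm and hypothesis, an accumulation point is a KKT point if and only if the dual residual vanishes along the corresponding subsequence. The same proof gives the entire published conclusion once the dictionary updates are repeated until a residual test is met. It uses one lemma, treats all exponents $p\in(0,2]$ together, and does not need bounded multipliers.

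**Keywords** Image alignment · Dictionary learning · ADMM · KKT point · Dual residual

## 1 Introduction

The DTDL model of Yu and Bai [11] aligns a batch of images by factorizing the image tensor into a coefficient tensor and three dictionaries. Each Gauss–Newton step leads to the problem [11, (12)]

$$
\min_{\mathcal L,D_i,\mathcal E,\Delta\Gamma}\ \|\mathcal L\|_\circledast^\psi+\lambda_1\|\mathcal E\|_1^\psi+\lambda_2\sum_{i=1}^3\|G_iD_i\|_p^p+\frac\beta2\big\|\mathcal L\times\mathcal D+\mathcal E-\mathcal Y_0-\mathcal J(\Delta\Gamma)\big\|^2, \tag{1}
$$

which is solved by ADMM after the splitting $C_i=G_iD_i$. Earlier analyses of such methods fall into two groups, according to the behavior of the penalty $\alpha_t$.

*Fixed penalty methods:* Hong et al. [5] and Wang et al. [10] prove stationarity for nonconvex ADMM with a large constant penalty. They control the multipliers through a smooth block of the objective. The block $C_i$ is not smooth when $p\le1$.

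*Increasing penalty methods:* For robust principal component analysis, Lin et al. [6, Theorems 2 and 3] show that a nondecreasing penalty yields an optimal solution when $\sum_t1/\alpha_t=\infty$, and may fail to do so otherwise. Chan et al. [4] use geometric growth to obtain convergence to a fixed point. Wang et al. [9] obtain a KKT statement under geometric growth by making assumptions on the residuals of the factor blocks. Yuan [12] combines slow growth with smoothing.

Yu and Bai take $\alpha_{t+1}=\rho\alpha_t$, and their estimates require $\rho>1$. Their main result [11, Theorem 4] is the following assertion.

> **(YB)** If the primal iterates of [11, Algorithm 2] are bounded, then every accumulation point of the primal–dual sequence is a KKT point of (1).

The only proof we know of is the published one, and it has two gaps: (1) in [11, (37)] the term $\alpha_t(C_i^{t+1}-C_i^t)$ is discarded, although only $C_i^{t+1}-C_i^t\to0$ is available; (2) for $p<1$ the multipliers are bounded by replacing the derivative of $|\cdot|^p$ with a truncated approximation. The second gap can be avoided. The first cannot, because **(YB) is false**. What we prove is therefore a corrected statement.

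Our contributions are as follows:

(i) For the unchanged algorithm, we show that accumulation points satisfy every KKT condition except possibly the dictionary equation. We give a necessary and sufficient condition for that equation (Theorem 1).

(ii) The same proof gives the full conclusion of (YB), with no further hypothesis on the iterates, when one stopping test is added to the algorithm (Corollary 1).

(iii) We disprove (YB) by an explicit example that works for every geometric penalty schedule (Theorem 2).

(iv) We show that for arbitrary data and a generic starting point, no accumulation point is a KKT point once $\alpha_0$ is large (Theorem 3).

Several ingredients come from earlier work. The plan of proving descent up to summable errors and then taking limits is standard, and is also that of [11]. The dual residual is the usual one [3, Sect. 3.3]. Passing to the limit in a minimizing inequality follows Bolte et al. [2]. Inner iterations with a tolerance are classical in multiplier and penalty methods [1, 6, 7]. The stalling effect behind our counterexamples is the one identified in [6].

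Section 2 fixes notation and Sect. 3 states the KKT conditions. Section 4 contains the algorithm and the short proof. Section 5 gives the counterexamples, and Sect. 6 concludes.

## 2 Preliminary Knowledge

We write $[3]=\{1,2,3\}$. The Euclidean (Frobenius) norm of an array, or of a tuple of arrays, is $\|\cdot\|$, and $\|C\|_p^p=\sum_{j,k}|C_{jk}|^p$. For $\mathcal L\in\mathbb R^{r_1\times r_2\times r_3}$ and $\mathcal D=(D_1,D_2,D_3)$ with $D_i\in\mathbb R^{n_i\times r_i}$, the Tucker product is $\mathcal L\times\mathcal D=\mathcal L\times_1D_1\times_2D_2\times_3D_3$. It is linear in each of its four arguments.

### 2.1 Tensor Penalties

Let $\bar L^{(k)}$ be the frontal slices of the discrete Fourier transform of $\mathcal L$ along the third mode, and let $\sigma_j$ denote the $j$th largest singular value. Then

$$
\|\mathcal L\|_\circledast^\psi=\frac1{r_3}\sum_{k,j}\psi\big(\sigma_j(\bar L^{(k)})\big),\qquad \|\mathcal E\|_1^\psi=\sum_{i,j,k}\psi(\mathcal E_{ijk}).
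$$

We need only the following part of [11, Assumption 1].

**Assumption 1** The function $\psi:\mathbb R\to[0,\infty)$ is lower semicontinuous.

Both penalties are then nonnegative and lower semicontinuous.

### 2.2 Subdifferentials

**Definition 1** *(Subgradients* [8, Definition 8.3]*)* We write $v\in\hat\partial f(\bar u)$ if $f(u)\ge f(\bar u)+\langle v,u-\bar u\rangle+o(\|u-\bar u\|)$. We write $v\in\partial f(\bar u)$ if there are $u^k\to\bar u$ and $v^k\to v$ with $f(u^k)\to f(\bar u)$ and $v^k\in\hat\partial f(u^k)$.

*Fermat's rule* is immediate from the definition: if $\bar u$ minimizes $f+\varphi$ and $\varphi$ is differentiable, then $-\nabla\varphi(\bar u)\in\hat\partial f(\bar u)\subset\partial f(\bar u)$.

## 3 The DTDL Subproblem

In (1), the data tensor $\mathcal Y_0=\mathcal Y\circ\Gamma^0$, the matrices $G_i$, and the linear map $\mathcal J$ built from the image Jacobians are fixed. The parameters satisfy $\lambda_1,\lambda_2,\beta>0$ and $p\in(0,2]$.

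Put $\mathcal C=(C_1,C_2,C_3)$ and $x=(\mathcal L,\mathcal D,\mathcal C,\mathcal E,\Delta\Gamma)$. Let $H(x)$ be the last term of (1), which is a polynomial independent of $\mathcal C$. Define

$$
R_{\mathcal L}=\|\cdot\|_\circledast^\psi,\qquad R_{\mathcal E}=\lambda_1\|\cdot\|_1^\psi,\qquad R_{\Delta\Gamma}=0,\qquad g(\mathcal C)=\lambda_2\sum_{i=1}^3\|C_i\|_p^p .
$$

The split form of (1) is

$$
\min_x\ \Phi(x):=R_{\mathcal L}(\mathcal L)+R_{\mathcal E}(\mathcal E)+g(\mathcal C)+H(x)\quad\text{s.t.}\quad Ax:=(G_iD_i-C_i)_{i\in[3]}=0. \tag{2}
$$

Every term of $\Phi$ is nonnegative.

**Definition 2** *(KKT point)* A pair $(x,\mathcal Q)$ with $\mathcal Q=(Q_1,Q_2,Q_3)$ is a KKT point of (1) if

$$Ax=0, \tag{3a}$$

$$\mathcal Q\in\partial g(\mathcal C), \tag{3b}$$

$$-\nabla_bH(x)\in\partial R_b(x_b)\quad\text{for each block } b\in\{\mathcal L,\mathcal E,\Delta\Gamma\}, \tag{3c}$$

$$\nabla_{D_i}H(x)+G_i^TQ_i=0\quad\text{for } i\in[3]. \tag{3d}$$

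These are feasibility and the conditions [11, (35), (38), (40), (42), (44)].

## 4 Optimization Procedure

### 4.1 Proximal Linearized ADMM with a Residual Test

At iteration $t$, let

$$
F_t(x)=\Phi(x)+\frac1{2\alpha_t}\|\mathcal Q^t+\alpha_tAx\|^2+\frac\delta2\|x-x^t\|^2\ \ge0. \tag{4}
$$

Up to a constant, this is the augmented Lagrangian plus the proximal term. As in [11], the update of $\mathcal L$ minimizes the linearized function

$$
R_{\mathcal L}(\mathcal L)+\langle\nabla_{\mathcal L}H(x^t),\mathcal L-\mathcal L^t\rangle+\frac{\beta\kappa_t+\delta}2\|\mathcal L-\mathcal L^t\|^2, \tag{5}
$$

where $\kappa_t=\max\{10^{-3},\prod_i\sigma_1(D_i^t)^2\}$.

> **Algorithm 1** Proximal linearized ADMM for (1)
>
> **Require:** $x^0$, $\mathcal Q^0$, $\alpha_0>0$, $\delta>0$, $\rho>1$, and tolerances $\epsilon_t\in(0,+\infty]$.
>
> For $t=0,1,\dots$, start from $x=x^t$ and overwrite its blocks as follows.
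>
> ***Step 1.*** Replace $\mathcal L$ by a minimizer of (5).
>
> ***Step 2.*** For $i=1,2,3$: minimize $F_t$ over $D_i$ and then over $C_i$. Repeat this pair of updates until $\|\nabla_{D_i}F_t(x)\|\le\epsilon_t$.
>
> ***Step 3.*** Minimize $F_t$ over $\mathcal E$ and then over $\Delta\Gamma$. Call the result $x^{t+1}$.
>
> ***Step 4.*** Set $\mathcal Q^{t+1}=\mathcal Q^t+\alpha_tAx^{t+1}$ and $\alpha_{t+1}=\rho\alpha_t$.

**Remark 1** For $\epsilon_t\equiv+\infty$, each block is updated once and Algorithm 1 is [11, Algorithm 2], which we call the *original algorithm*. There all $D_i$ are updated before the $C_i$. The iterates are the same, since $C_i$ does not enter the $D_j$-subproblem for $j\ne i$, nor $D_j$ the $C_i$-subproblem. As in the convergence analysis of [11], each update is an exact minimizer of its subproblem [11, (15), (16), (18), (20), (22)].

**Remark 2** The loop in Step 2 is finite. Indeed, $F_t$ is quadratic in $D_i$, and its Hessian, of operator norm $\Lambda$ say, is constant during the loop. After a failed test, the next $D_i$-update lowers $F_t\ge0$ by at least $\epsilon_t^2/(2\Lambda)$, because a gradient step with stepsize $1/\Lambda$ already does so.

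### 4.2 Convergence Analysis

The Hessian of $H$ in $\mathcal L$ has operator norm at most $\beta\kappa_t$. Hence, up to a constant, (5) majorizes $F_t$ as a function of $\mathcal L$, with equality at $\mathcal L^t$. So no update increases $F_t$, and

$$
F_t(x^{t+1})\le F_t(x^t). \tag{6}
$$

Let $y$ be the point at which the $i$th loop of Step 2 ends. Each block of $y$ comes from $x^t$ or $x^{t+1}$. The *dual residual* is

$$
S_i^t:=\nabla_{D_i}F_t(y)=\nabla_{D_i}H(y)+G_i^TQ_i^{t+1}+\delta(D_i^{t+1}-D_i^t). \tag{7}
$$

In the original algorithm, $\nabla_{D_i}F_t$ vanishes just before $C_i^t$ is replaced by $C_i^{t+1}$. In that case, therefore,

$$
S_i^t=\alpha_tG_i^T(C_i^t-C_i^{t+1}). \tag{8}
$$

One lemma is needed.

**Lemma 1** *If the sequence $\{x^t\}$ generated by Algorithm 1 is bounded, then $Ax^t\to0$ and $x^{t+1}-x^t\to0$.*

**Proof** Put $\mathcal V^t=\mathcal Q^{t+1}-\delta(\mathcal C^{t+1}-\mathcal C^t)$. By Step 2, $\mathcal C^{t+1}$ minimizes $g$ plus a quadratic whose Hessian is $(\alpha_t+\delta)I$ and whose gradient at $\mathcal C^{t+1}$ is $-\mathcal V^t$. So corresponding entries $c$ of $\mathcal C^{t+1}$ and $v$ of $\mathcal V^t$ satisfy

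$$
vu\le\lambda_2\big(|c+u|^p-|c|^p\big)+\frac{\alpha_t+\delta}2u^2\qquad\text{for all }u\in\mathbb R. \tag{9}
$$

On bounded sets, $|\cdot|^p$ is Hölder continuous with exponent $s=\min\{p,1\}$. Let $\gamma=1/(2-s)\in(\frac12,1]$ and take $u=\pm\alpha_t^{-\gamma}$. Since $-\gamma s=1-2\gamma$, the right side of (9) is $O(\alpha_t^{1-2\gamma})$, whence $v=O(\alpha_t^{1-\gamma})$. Thus

$$
\mathcal Q^t=O(\alpha_t^{1-\gamma}),\qquad \alpha_tAx^t=\rho(\mathcal Q^t-\mathcal Q^{t-1})=O(\alpha_t^{1-\gamma}), \tag{10}
$$

and in particular $Ax^t\to0$. Next, (6) gives

$$
\Phi(x^{t+1})+\frac\delta2\|x^{t+1}-x^t\|^2\le\Phi(x^t)+e_t,\qquad e_t:=\frac{\|\mathcal Q^t+\alpha_tAx^t\|^2}{2\alpha_t}. \tag{11}
$$

By (10), $e_t=O(\alpha_t^{1-2\gamma})$, which decays geometrically. Summing (11) and using $\Phi\ge0$ yields $\sum_t\|x^{t+1}-x^t\|^2<\infty$. □

The corrected form of (YB) is as follows.

**Theorem 1** *Let $\{(x^t,\mathcal Q^t)\}$ be generated by Algorithm 1 with any tolerances, and let $\{x^t\}$ be bounded. Suppose that $(x^{t+1},\mathcal Q^{t+1})\to(x^\star,\mathcal Q^\star)$ as $t\to\infty$ in an infinite set $N$. Then:*

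*(i) The pair $(x^\star,\mathcal Q^\star)$ satisfies (3a), (3b) and (3c).*

*(ii) It is a KKT point if and only if $S_i^t\to0$ along $N$ for all $i\in[3]$. For the original algorithm, this condition reads $\alpha_tG_i^T(C_i^{t+1}-C_i^t)\to0$.*

**Proof** All limits are taken along $N$.

*Step 1: Feasibility.* Lemma 1 gives (3a) and $x^t\to x^\star$. Hence every point assembled from blocks of $x^t$ and $x^{t+1}$ tends to $x^\star$.

*Step 2: The block $\mathcal C$.* Fermat's rule gives $\mathcal V^t\in\hat\partial g(\mathcal C^{t+1})$. Since $\mathcal V^t\to\mathcal Q^\star$ and $g$ is continuous, (3b) follows.

*Step 3: The blocks $b\in\{\mathcal L,\mathcal E,\Delta\Gamma\}$.* By (4) and (5), $x_b^{t+1}$ minimizes $R_b+\varphi_t$, where $\varphi_t$ is a quadratic whose coefficients are fixed continuous functions of $(x^t,x^{t+1})$. By Step 1, $\varphi_t$ converges coefficientwise to a quadratic $\varphi$ whose proximal term is centered at $x_b^\star$, so that $\nabla\varphi(x_b^\star)=\nabla_bH(x^\star)$. Lower semicontinuity gives, for every $u$,

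$$
R_b(x_b^\star)+\varphi(x_b^\star)\le\liminf\big[R_b(x_b^{t+1})+\varphi_t(x_b^{t+1})\big]\le R_b(u)+\varphi(u).
$$

Fermat's rule now gives (3c).

*Step 4: The dictionaries.* By (7), $S_i^t\to\nabla_{D_i}H(x^\star)+G_i^TQ_i^\star$, which is the left side of (3d). Together with (8), this proves (ii). □

**Corollary 1** *If $\epsilon_t\to0$ and $\{x^t\}$ is bounded, then every accumulation point of the sequence $\{(x^t,\mathcal Q^t)\}$ generated by Algorithm 1 is a KKT point of (1).*

**Proof** The stopping test ensures $\|S_i^t\|\le\epsilon_t$, so Theorem 1(ii) applies. □

## 5 Counterexamples

This section concerns the original algorithm. It shows that the condition in Theorem 1(ii) can fail.

### 5.1 A Convergent Run with a Non-KKT Limit

**Theorem 2** *Let $p=1$. For all $\alpha_0,\delta,\beta,\lambda_2>0$ and $\rho>1$, there are an instance of (1) and a starting point for which the original algorithm converges to a pair that is not a KKT point. In particular, (YB) is false.*

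**Proof** *Step 1: The instance.* Let $n_i=2$, $r_i=1$ and $w=(1,-1)^T$. Take two identical constant images of unit norm. Then all entries of $\mathcal Y_0$ equal $\frac12$ and $\mathcal J=0$. All similarity weights equal $1$, so the construction in [11, Sect. 3.2] gives $G_i=w^T$.

Let $\lambda_1=\beta$, and let $\psi$ be the minimax concave penalty with $\psi(u)=|u|-u^2/4$ for $|u|\le2$ and $\psi(u)=1$ otherwise. It satisfies [11, Assumption 1]. Start with $\mathcal L^0$, $\mathcal E^0$, $\Delta\Gamma^0$, $\mathcal Q^0$ equal to zero, and with $D_i^0=c_0w/2$ and $C_i^0=c_0$. The number $c_0$ is chosen below.

*Step 2: A scalar recursion.* Define $d_t,c_t,q_t$ by $d_0=c_0$, $q_0=0$ and

$$
\begin{aligned}
0&=q_t+\alpha_t(d_{t+1}-c_t)+\tfrac\delta2(d_{t+1}-d_t),\\
q_{t+1}&=q_t+\alpha_t(d_{t+1}-c_{t+1})=\lambda_2+\delta(c_{t+1}-c_t).
\end{aligned} \tag{12}
$$

In terms of $a_t=d_{t+1}-c_t$, $h_t=c_{t+1}-c_t$ and $z_t=d_t-c_t$, this says

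$$
a_t=\frac{\delta z_t/2-q_t}{\alpha_t+\delta/2},\quad h_t=\frac{q_t+\alpha_ta_t-\lambda_2}{\alpha_t+\delta},\quad z_{t+1}=a_t-h_t,\quad q_{t+1}=\lambda_2+\delta h_t, \tag{13}
$$

with $z_0=q_0=0$. None of these four sequences depends on $c_0$.

Put $m_t=1+|q_t|+|z_t|$. By (13), there is a constant $K$ such that

$$
|a_t|+|h_t|\le Km_t/\alpha_t,\qquad m_{t+1}\le1+\lambda_2+Km_t/\alpha_t .
$$

Since $K/\alpha_t\le\frac12$ for large $t$, the sequence $m_t$ is bounded. Hence $a_t$ and $h_t$ are $O(1/\alpha_t)$, and $B:=\sum_t|h_t|$ is finite. Choose any $c_0>B$. Then $c_t\ge c_0-B>0$ for all $t$, and

$$
c_t\to c^\star>0,\qquad d_t\to c^\star,\qquad q_t\to\lambda_2 .
$$

*Step 3: The iterates.* We show by induction that

$$
\mathcal L^t=0,\quad\mathcal E^t=0,\quad\Delta\Gamma^t=0,\quad D_i^t=d_tw/2,\quad C_i^t=c_t,\quad Q_i^t=q_t .
$$

The tensor $\mathcal Y_0$ is constant and the entries of $D_i^t$ sum to zero, so $\nabla_{\mathcal L}H(x^t)=0$. Thus (5) has the unique minimizer $\mathcal L^{t+1}=0$, and $H$ then does not depend on $\mathcal D$.

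The $D_i$- and $C_i$-subproblems are strongly convex. The first line of (12) is the optimality condition for $D_i=d_{t+1}w/2$. Since $c_{t+1}>0$, the second line consists of the multiplier update and the optimality condition for $C_i=c_{t+1}$.

Each entry of $\mathcal E^{t+1}$ minimizes $\beta\big(\psi(u)+u^2/2-u/2\big)+\delta u^2/2$. This function vanishes at $0$ and is positive elsewhere, so $\mathcal E^{t+1}=0$. Finally, $\Delta\Gamma^{t+1}=0$ because $\mathcal J=0$.

*Step 4: Conclusion.* The whole sequence converges, so it is bounded. At its limit,

$$
\nabla_{D_i}H(x^\star)+G_i^TQ_i^\star=\lambda_2w\ne0,
$$

and (3d) fails. No other multiplier helps, because $c^\star>0$ and (3b) force $Q_i=\lambda_2$. □

**Example 1** Take $\lambda_2=\delta=1$ and $\alpha_t=5\cdot2^t$. Using $q_t+\alpha_ta_t=(z_t-a_t)/2$, induction in (13) gives $|q_t|\le2$, $|z_t|\le1$, $|a_t|\le\frac12$ and $|h_t|\le2/\alpha_t$. So $B\le\frac45$, and the start $D_i^0=(1,-1)^T$ leads to $c^\star\ge\frac65$. A KKT point with $\mathcal L=0$ would need $c^\star=0$.

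### 5.2 Failure for Arbitrary Data

The data above were chosen to make the iterates computable. The obstruction itself does not depend on that choice. The next theorem is proved in Appendix A.

**Theorem 3** *Fix any instance of (1), any $\delta>0$ and any $\rho>1$. Let $\mathcal Q^0=0$ and $C_i^0=G_iD_i^0$, and suppose that the three numbers $\|C_i^0\|_p^p$ are not all equal. Then, for all sufficiently large $\alpha_0$, no accumulation point of the original algorithm is a KKT point.*

The Gaussian initialization of [11, Sect. 5] meets these conditions on the starting point almost surely, provided that some $G_i\ne0$.

### 5.3 Discussions

*Comparison with the published argument.* The argument in [11, Sect. 4.4] tracks the augmented Lagrangian through the dual update, bounds the multipliers in three cases, bounds the Lagrangian from below, and takes limits in five separate optimality conditions. Here the nonnegative objective $\Phi$ is the merit function, so the first and third of these steps disappear. One substitution in (9) replaces the three cases, since the multipliers may be allowed to grow like $\alpha_t^{1-\gamma}$. Three of the five blocks are handled by a single inequality, which also covers discontinuous $\psi$.

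*The failing step.* In the run of Theorem 2, (13) gives $\alpha_t(C_i^{t+1}-C_i^t)\to-\lambda_2$. This is the term treated as zero in [11, (37)].

*Limitations.* Corollary 1 concerns a modified algorithm. The extra passes reuse the coefficient matrices of the $D_i$-subproblem, but their number may grow with $\alpha_t$, so we do not claim the cost per iteration stated in [11]. Our results are asymptotic and do not bear on the experiments reported there.

## 6 Conclusions and Future Work

The KKT theorem of [11] fails because a geometrically increasing penalty can halt the variables $G_iD_i$ before they become stationary. A short argument shows that the dual residual is the only obstruction, and that testing it restores the full conclusion for every $p\in(0,2]$. We have not determined whether a slower penalty schedule gives the same conclusion with one pass per iteration.

## A Appendix: Proof of Theorem 3

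Let $s$ and $\gamma$ be as in Lemma 1. Below, $K$ denotes constants that do not depend on $t$, on $\alpha_0$ or on the starting point.

**Lemma 2** *If $\alpha_0\ge1$, then Algorithm 1 satisfies $F_t(x^t)\le K\big(1+\|\mathcal Q^0\|^2+F_0(x^0)\big)$ for all $t$.*

**Proof** Let $M_t=1+\|\mathcal Q^0\|^2+\max_{k\le t}F_k(x^k)$. By (6),

$$
g(\mathcal C^{t+1})+\frac\delta2\|\mathcal C^{t+1}-\mathcal C^t\|^2\le M_t .
$$

For $|u|\le1$ we have $|c+u|^p-|c|^p\le2(1+|c|^{p/2})|u|^s$. This follows from subadditivity when $p\le1$, and from the mean value theorem and $p-1\le p/2\le1$ when $p>1$.

Inequality (9) does not use boundedness. Taking $u=\pm\alpha_t^{-\gamma}$ in it therefore gives

$$
\|\mathcal Q^{t+1}\|\le K\alpha_t^{1-\gamma}M_t^{1/2}.
$$

The same bound holds for $\|\mathcal Q^t\|$, by monotonicity when $t\ge1$ and by the definition of $M_0$ when $t=0$. Hence

$$
F_{t+1}(x^{t+1})=\Phi(x^{t+1})+\frac{\|(1+\rho)\mathcal Q^{t+1}-\rho\mathcal Q^t\|^2}{2\alpha_{t+1}}\le F_t(x^t)+K\alpha_t^{1-2\gamma}M_t .
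$$

Thus $M_{t+1}\le(1+K\rho^{(1-2\gamma)t})M_t$. The product of these factors converges because $\gamma>\frac12$. □

**Remark 3** Applied from the first index with $\alpha_t\ge1$, Lemma 2 shows that $\{\mathcal C^t\}$ is always bounded. No other boundedness was used in Sect. 4.2. So Theorem 1 and Corollary 1 remain true without the hypothesis that $\{x^t\}$ is bounded.

**Proof of Theorem 3** *Step 1: KKT points are balanced.* Since $\mathcal L\times\mathcal D$ is linear in each $D_i$,

$$
\langle\nabla_{D_i}H(x),D_i\rangle=\beta\big\langle\mathcal L\times\mathcal D+\mathcal E-\mathcal Y_0-\mathcal J(\Delta\Gamma),\ \mathcal L\times\mathcal D\big\rangle,
$$

which does not depend on $i$. At a KKT point, (3b) says that the entry of $Q_i$ matching a nonzero entry $c$ of $C_i$ is $\lambda_2p|c|^{p-1}\operatorname{sign}c$. With (3a) and (3d), this gives

$$
\lambda_2p\|C_i\|_p^p=\langle Q_i,C_i\rangle=\langle G_i^TQ_i,D_i\rangle=-\langle\nabla_{D_i}H(x),D_i\rangle .
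$$

So the three numbers $\|C_i\|_p^p$ coincide at every KKT point.

*Step 2: The block $\mathcal C$ barely moves.* Here $F_0(x^0)=\Phi(x^0)$. By Lemma 2, $F_t(x^t)\le M$ with $M$ independent of $t$ and of $\alpha_0\ge1$. Thus $F_t\le M$ both just before and just after the single update of $C_i$. By (4), both $C_i^t$ and $C_i^{t+1}$ lie within $\sqrt{2M/\alpha_t}$ of $G_iD_i^{t+1}+Q_i^t/\alpha_t$. Therefore

$$
\sum_{t\ge0}\|C_i^{t+1}-C_i^t\|\le\frac{2\sqrt{2M/\alpha_0}}{1-\rho^{-1/2}} .
$$

*Step 3: Conclusion.* By Step 2, $C_i^t$ converges to some $C_i^\star$, and $C_i^\star\to C_i^0$ as $\alpha_0\to\infty$. For large $\alpha_0$, the numbers $\|C_i^\star\|_p^p$ are therefore not all equal. By Step 1, no accumulation point is a KKT point. □
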